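# Arbitrarily Bad Local Minima in Switching Time Optimization for Minimum-Jerk and Minimum-Snap Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching time optimization is usually solved by local methods, such as Parameterized Differential Dynamic Programming (PDDP), whose guarantees concern stationarity. This paper shows that a locally optimal timing can be worse than the best one by an unbounded factor. The setting is rest-to-rest motion through prescribed waypoints, with cost equal to the duration plus the integral of the squared $n$th derivative. For every $n\ge3$, every dimension $d\ge2$ and arbitrarily large $N$, there is an open set of problems with $N$ modes that have exponentially many local minima, each costing at least $c_nN^{1-1/n}$ times the optimum. The waypoints form tight clusters along an almost straight line. For waypoints in order on an exactly straight line, the continuous-time problem has a single stationary point. Even there, for every sufficiently large fixed number of control steps per mode, suitable waypoints produce equally bad local minima. These minima capture monotone methods with gradient-bounded steps from an open set of initial guesses.

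## I. Introduction

Many planning problems prescribe a sequence of modes or targets and leave the time spent on each to the optimizer. Switching time optimization (STO) treats these durations as parameters of the dynamics [1]. Oshin et al. [2] optimize them together with the controls using PDDP, and their convergence theorem asserts that a stationary point is reached from any initialization. In their multi-target experiments, different update schedules reach different costs, and the advantage of alternating updates is attributed to escaping local minima. This raises the question of how much can be lost at a local minimum.

This work studies the question for a chain of $n$ integrators passing through waypoints. Minimum jerk ($n=3$) and minimum snap ($n=4$) are standard planning models for quadrotors [3], [4]. Their time allocation problem is nonconvex, and it has been treated by gradient descent [3], [4], [5] and by alternating minimization [6]. Semidefinite relaxations have been proposed for related problems [7]. Wang et al. [6] observe that one duration can have several local minima when the derivatives at the waypoints are frozen, and they avoid these by minimizing each duration globally.

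In approximation theory, the problem is called best interpolation with free nodes. Existence is studied in [8], and scalar minimizers are described in [9]. Uniqueness is known for scalar cubic splines [10], for cubic curves under conditions on the data [11], and for scalar oscillating data with $n=3$ [12]. These results might suggest that local optimization of the timing is safe, at least up to a constant factor.

For $n\ge3$ this is false. A trajectory can slow down at a cluster of waypoints, reverse briefly, and collect one of them while moving backward. On a straight line this maneuver is never stationary, but it can be arbitrarily close to stationary. A slight bend in the route, or the error from holding the control constant over each timestep, turns it into a true local minimum. To the author's knowledge, no unbounded gap between local and global minima was previously known for this problem.

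This work makes three contributions.

1. It constructs exponentially many local minima that lose a factor of order $N^{1-1/n}$, for all $n\ge3$ and $d\ge2$ (Theorem 1).
2. It shows that a large fixed number of timesteps per mode creates equally bad minima in one-dimensional problems that have none in continuous time (Theorem 2). Fixing this number is the device used in [2].
3. It shows that these minima capture monotone methods with gradient-bounded steps under any update schedule. Those of Theorem 1 also resist exact alternating minimization (Proposition 4).

Section II develops the main result. Section III applies the construction to discretized problems and to optimization schemes, and Section IV lists open questions. Proofs are in the Appendix.

## II. Local Minima of Switching Time Optimization

### A. Problem Formulation

Fix $n\ge3$ and waypoints $z_0,\dots,z_N\in\mathbb R^d$ with $z_i\ne z_{i-1}$. The parameters are the mode durations $\theta\in(0,\infty)^N$. The passage times are $T_i=\theta_1+\dots+\theta_i$, with $T_0=0$ and $T=T_N$.

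A trajectory $f\in H^n([0,T];\mathbb R^d)$ is *rest-to-rest* if $f',\dots,f^{(n-1)}$ vanish at both ends. The STO objective is

$$
F(\theta)=T+\min\Big\{\int_0^T|f^{(n)}|^2:\ f\text{ rest-to-rest},\ f(T_i)=z_i\text{ for all }i\Big\}. \tag{1}
$$

The integral is called the energy. Write $f_\theta$ for the unique minimizer and $F^*=\inf F$. A positive weight on $T$ can be removed by rescaling time. By scaling, the best single rest-to-rest move of length $L$ costs $K_nL^{1/n}$, where $K_n>0$ depends only on $n$.

A *trap* is a nonempty open set $\Omega$, with compact closure in $(0,\infty)^N$, such that

$$
\min_{\partial\Omega}F>\min_{\overline\Omega}F .
$$

The right-hand side is the *level* of the trap. A trap contains a local minimizer at its level. It remains a trap under every continuous perturbation of $F$ that is small enough on $\overline\Omega$.

### B. Sensitivity Derivation

The coordinates in (1) decouple for fixed $\theta$, so it suffices to consider a scalar trajectory $x$ with control $u=x^{(n)}$. For later use, the following standard calculation also covers *$m$-step controls*. These are constant on each of $m\ge n$ equal subintervals of every mode.

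**Lemma 1.** *Consider one mode $[0,\tau]$ with $x,\dots,x^{(n-1)}$ prescribed at both ends. There is a polynomial $a$ of degree less than $n$ such that the least-energy control is $u=a$ or, in the $m$-step case, consists of the step averages of $a$. The least energy $e$ is smooth in $\tau$ and the end states, and its $m$-step value tends to its continuous-time value as $m\to\infty$. Put*

$$
p_k=2(-1)^{n-1-k}a^{(n-1-k)},\qquad G=a^2+2\sum_{k=1}^{n-1}(-1)^ka^{(k)}x^{(n-k)} .
$$

*Then $\partial e/\partial x^{(k)}(\tau)=p_k(\tau)$ and $\partial e/\partial x^{(k)}(0)=-p_k(0)$. Moreover,*

$$
G'=2a'(a-u),\qquad \frac{\partial e}{\partial\tau}=-\frac1\tau\int_0^\tau\big(G-(a-u)^2\big). \tag{2}
$$

*Proof.* See Appendix A.

In continuous time, $G$ is constant on each mode and is denoted by $H$. Write $[\,\cdot\,]$ for the jump across a junction, right value minus left value. Lemma 1 has three consequences for a least-energy trajectory.

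- If $x,\dots,x^{(k-1)}$ are prescribed at a junction and the other derivatives are free, then $x$ is $C^{2n-1-k}$ there.
- The derivative of the energy with respect to a duration is $-H$. With respect to an interior junction time, it is $[H]$.
- The jump of $H$ is

$$
[H]=\begin{cases}2(-1)^{n-1}x'\,[x^{(2n-1)}]&\text{if only }x\text{ is prescribed},\\[2pt] 2(-1)^{n}x''\,[x^{(2n-2)}]&\text{if }x\text{ and }x'=0\text{ are prescribed.}\end{cases} \tag{3}
$$

Combined with a classical count of spline zeros (compare [9], [13]), these facts settle the straight line.

**Proposition 1.** *If $d=1$ and $z_0<\dots<z_N$, then $F$ has exactly one stationary point. It is the global minimizer, with cost $K_n(z_N-z_0)^{1/n}$.*

*Proof.* See Appendix B.

### C. Landscape Analysis

Fix an integer $M\ge2$ and put $Y_j=\lceil j/2\rceil$. At each interior index $j$, exactly one of $Y_j-Y_{j-1}$ and $Y_{j+1}-Y_j$ is zero. For small $\eta,\varepsilon>0$, consider the planar waypoints

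$$
(0,0),\qquad (j+i\varepsilon,\ \eta Y_j)\quad(1\le j<M,\ 0\le i<n),\qquad (M,\eta Y_M), \tag{4}
$$

visited from left to right. There are $N=n(M-1)+1$ modes. All waypoints lie on the graph of $\eta\Gamma$, where $\Gamma$ is a fixed smooth function equal to $Y_j$ near each integer $j$.

Each set $A\subseteq\{1,\dots,M-1\}$ will give a trap in which the trajectory reverses at the clusters in $A$. The limit $\varepsilon\to0$ of this behavior is an auxiliary problem $P(A,\eta)$.

The unknowns of $P(A,\eta)$ are a rest-to-rest trajectory $(x,y)$ from $(0,0)$ to $(M,Y_M)$, its duration $T$, times $t_j$ for $1\le j<M$, and times $s_j$ for $j\in A$. Times with index $j$ precede those with index $j+1$, but $s_j$ and $t_j$ may occur in either order. The constraints are as follows.

- For $j\notin A$, the function $x-j$ vanishes at $t_j$, and $y-Y_j$ vanishes there to order $n$.
- For $j\in A$, the function $x-j$ vanishes at $s_j$ and at $t_j$. The function $y-Y_j$ vanishes at $s_j$, and to order $n-1$ at $t_j$. If $s_j=t_j$, the orders add.

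The cost is

$$
T+\int_0^T(x^{(n)})^2+\eta^2\int_0^T(y^{(n)})^2,
$$

and its minimum is $V(A,\eta)$. When $\eta=0$, the coordinate $y$ is omitted. The next lemma shows that the trajectory then pauses at each $j\in A$ without reversing.

**Lemma 2.** *Every minimizer of $P(A,0)$ has $s_j=t_j$ for $j\in A$. At these times,*

$$
x'=x''=0,\qquad x'''>0,\qquad [x^{(2n-2)}]\ne0 .
$$

*Everywhere else in $(0,T)$, $x'>0$. On each mode of positive length, $x$ has degree exactly $2n-1$. Finally, $V(A,0)\ge(|A|+1)/(2n)$.*

*Proof.* See Appendix B.

Separating $s_j$ from $t_j$ symmetrically costs energy in $x$ only to second order. The energy of $y$ responds to first order, because it weights the two times unequally. Let $E_y$ be the least energy of $y$ as a function of the times.

**Lemma 3.** *Fix an admissible configuration of times in which $s_i=t_i$ for all $i\in A$, and fix $j\in A$. There is a number $\gamma\ne0$ with the following property. Along any sequence of times converging to this configuration, with $t_j-s_j$ nonzero and of constant sign,*

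$$
\frac{\partial E_y}{\partial s_j}\to\varrho\gamma,\qquad \frac{\partial E_y}{\partial t_j}\to(1-\varrho)\gamma,\qquad\text{where }\ \varrho\in\Big\{\frac1{2n-1},\ \frac2n-\frac1{2n-1}\Big\}. \tag{5}
$$

*In particular, $0<\varrho\le7/15<1/2$.*

*Proof.* See Appendix C.

The inequality $\varrho<1/2$ forces each pause to open into a reversal. It also fixes the direction of motion at the two times.

**Proposition 2.** *For all sufficiently small $\eta>0$, every minimizer of $P(A,\eta)$ has $x'(t_j)>0$ for all $j$, and $x'(s_j)<0$ for $j\in A$.*

*Proof.* See Appendix D.

Since the motion at $t_j$ is forward, the repeated condition there can be replaced by distinct waypoints in increasing order. A competing trajectory can pass all of these without slowing down, which gives the main result.

**Theorem 1.** *Let $n\ge3$ and $M\ge2$. For all sufficiently small $\eta>0$, and then all sufficiently small $\varepsilon>0$, the objective for the waypoints (4) has pairwise disjoint traps $\Omega_A$, one for each $A\subseteq\{1,\dots,M-1\}$, and*

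$$
\operatorname{level}(\Omega_A)>\frac{|A|+1}{4n},\qquad F^*<2K_nM^{1/n}. \tag{6}
$$

*Hence at least $2^{M-2}$ local minimizers satisfy*

$$
F(\theta)\ge c_nN^{1-1/n}F^*, \tag{7}
$$

*where $c_n>0$ depends only on $n$. For every $d\ge2$, the same holds for all waypoint lists in a neighborhood of (4) in $(\mathbb R^d)^{N+1}$.*

*Proof.* See Appendix E.

*Remark 1.* The order in (7) is the worst-case order of stopping completely at every waypoint. A trajectory that starts from rest and has cost $J$ travels a distance of at most $J^n$; see (9) below. By Hölder's inequality, stopping everywhere therefore costs

$$
K_n\sum_i|z_i-z_{i-1}|^{1/n}\le K_nN^{1-1/n}F^* .
$$

Up to a constant, local optimality gives no better worst-case guarantee than this elementary plan.

*Remark 2.* Suppose the total time is fixed and only the energy $E$ is minimized, as in [3]. For $\sum_i\hat\theta_i=1$, one has $F(c\hat\theta)=c+c^{1-2n}E(\hat\theta)$. Its minimum over $c$ is a constant times $E(\hat\theta)^{1/(2n)}$. The minimizers in (7) thus give local minima whose energy exceeds the optimum by a factor of order at least $N^{2n-2}$. This is $N^4$ for jerk and $N^6$ for snap.

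## III. Applications

### A. A Fixed Number of Timesteps per Mode

In [2], each mode keeps the same number of timesteps while its duration changes. Let $F_m$ be the objective (1) restricted to $m$-step controls, with exact integration and exact waypoint constraints. Consider the scalar waypoints

$$
0,\quad 1,\ 1+\varepsilon,\quad 2,\ 2+\varepsilon,\quad\dots,\quad M-1,\ M-1+\varepsilon,\quad M, \tag{8}
$$

so that $N=2M-1$. By Proposition 1, their continuous-time objective has a single stationary point.

Let $P_m(A)$ be $P(A,0)$ with $s_j\le t_j$ and with $m$-step controls on every mode of positive length. A short mode has a finer grid than its neighbors, so the optimizer gains by moving some time into it. This effect replaces the bend used in Section II.

**Proposition 3.** *For all sufficiently large $m$, every minimizer of $P_m(A)$ has $s_j<t_j$ for $j\in A$, and $x'(t_j)>0$ for $j\notin A$. The minimum cost tends to $V(A,0)$ as $m\to\infty$.*

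*Proof.* See Appendix F.

**Theorem 2.** *Let $n\ge3$ and $M\ge2$. There is $m_0=m_0(n,M)$ with the following property. For every $m\ge m_0$, and then all sufficiently small $\varepsilon>0$, the objective $F_m$ for the waypoints (8) has $2^{M-1}$ pairwise disjoint traps. Statements (6) and (7) hold with $F_m$ in place of $F$.*

*Proof.* See Appendix F.

*Remark 3.* The spacing $\varepsilon$ depends on $m$. The theorem says that no grid, however fine, preserves the conclusion of Proposition 1 for all increasing waypoint lists.

### B. Optimization Schemes

Let $U$ collect the derivatives of orders $1,\dots,n-1$ at the interior waypoints. Let $\mathcal J(U;\theta)$ be $T$ plus the sum of the mode energies from Lemma 1. This is an unconstrained parameterized control problem of the kind considered in [2], with one stage per mode. It is smooth, it is a strictly convex quadratic in $U$, and its minimum over $U$ is $F$ or $F_m$.

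**Proposition 4.**

*(a) For every trap $\Omega$ and every $C>0$, there is a nonempty open set of initial guesses with the following property. Any iteration that starts there and satisfies*

$$
\mathcal J(U^{k+1};\theta^{k+1})\le\mathcal J(U^k;\theta^k),\qquad |\theta^{k+1}-\theta^k|\le C\,|\nabla\mathcal J(U^k;\theta^k)|
$$

*keeps $\theta^k\in\Omega$ for all $k$. Its cost never falls below the level of $\Omega$.*

*(b) For the waypoints (4), with $\eta$ and then $\varepsilon$ small enough, let $(U,\theta)$ minimize $\mathcal J$ subject to $\theta\in\overline{\Omega_A}$. Then $U$ minimizes $\mathcal J(\cdot\,;\theta)$ globally, and $\theta$ minimizes $\mathcal J(U;\cdot)$ over all of $(0,\infty)^N$.*

*Proof.* See Appendix G.

Part (a) is the usual capture argument [14]. It covers monotone damped Newton steps with uniformly positive definite regularized Hessians. The durations may be updated together with the controls, in alternation with them, or only after they converge. Part (b) shows that the global block updates of [6] cannot lower the cost either.

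## IV. Conclusions and Future Work

For rest-to-rest waypoint problems of order at least three, in dimension at least two, local optimality of the switching times gives no constant-factor guarantee. The failure occurs arbitrarily close to problems with a unique stationary point, and discretization alone can cause it. A guarantee for PDDP or another local STO method must therefore use more than local optimality, such as information about the initialization or the waypoints.

The proofs use compactness and give no explicit values of $\eta$, $\varepsilon$ or $m_0$. They also give no lower bound on the size of the basins. They therefore do not predict how often a random initial guess is trapped, and they do not contradict the average behavior reported in [2].

Two questions remain open here. One is whether local minima can be even worse than (7). The other is whether a constant-factor guarantee holds for jerk or snap when consecutive waypoints are comparably spaced.

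## References

[1] H. Li and P. M. Wensing. Hybrid systems differential dynamic programming for whole-body motion planning of legged robots. *IEEE Robotics and Automation Letters*, 5(4), 2020.

[2] A. Oshin, M. D. Houghton, M. J. Acheson, I. M. Gregory, and E. A. Theodorou. Parameterized differential dynamic programming. arXiv:2204.03727, 2022.

[3] D. Mellinger and V. Kumar. Minimum snap trajectory generation and control for quadrotors. In *ICRA*, 2011.

[4] C. Richter, A. Bry, and N. Roy. Polynomial trajectory planning for aggressive quadrotor flight in dense indoor environments. In *Robotics Research*. Springer, 2016.

[5] D. Burke, A. Chapman, and I. Shames. Fast spline trajectory planning: Minimum snap and beyond. arXiv:2105.01788, 2021.

[6] Z. Wang, X. Zhou, C. Xu, J. Chu, and F. Gao. Alternating minimization based trajectory generation for quadrotor aggressive flight. arXiv:2002.10629, 2020.

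[7] S. Dong, Z. Shen, R. Reiter, H. Huang, B. Gao, H. Chen, and W.-H. Chen. A fast semidefinite convex relaxation for optimal control problems with spatio-temporal constraints. arXiv:2601.03055, 2026.

[8] K. Scherer and P. W. Smith. Existence of best parametric interpolation by curves. *SIAM Journal on Mathematical Analysis*, 20, 1989.

[9] A. Pinkus. On smoothest interpolants. *SIAM Journal on Mathematical Analysis*, 19(6), 1988.

[10] S. P. Marin. An approach to data parametrization in parametric cubic spline interpolation problems. *Journal of Approximation Theory*, 41, 1984.

[11] K. Scherer. Uniqueness of best parametric interpolation by cubic spline curves. *Constructive Approximation*, 13, 1997.

[12] V. Ivanova and R. Uluchev. Smoothest interpolation with boundary conditions in $W_2^3[a,b]$. *Annual of Sofia University, Faculty of Mathematics and Informatics*, 106, 2019.

[13] L. L. Schumaker. *Spline Functions: Basic Theory*. Wiley, 1981.

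[14] D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, second edition, 1999.

[15] R. V. Kohn and P. Sternberg. Local minimisers and singular perturbations. *Proceedings of the Royal Society of Edinburgh A*, 111, 1989.

## Appendix

Trajectories are extended by constants after their final time. Two standard facts are used throughout.

**Compactness.** A sequence of rest-to-rest trajectories from the origin with bounded cost has a subsequence that converges in $C^{n-1}$, with weakly convergent $n$th derivatives. The final times and finitely many marked times may be assumed to converge too. The cost is lower semicontinuous along this subsequence. If $k\le n$ zeros merge, counted with multiplicity, the limit vanishes to order $k$ by Rolle's theorem. On modes whose lengths stay bounded below, polynomial pieces of bounded degree converge with all derivatives, and limits of $m$-step controls are $m$-step for fixed $m$.

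In particular, $P(A,\eta)$ and $P_m(A)$ have nonempty compact sets of minimizers.

**Correction.** Suppose functions converge in $C^{n-1}$ to a function that vanishes to order $k\le n$ at an interior point. Their interpolation polynomials at $k$ nodes tending to that point then tend to zero, by continuity of divided differences. Subtracting these polynomials, multiplied by a fixed smooth cutoff, enforces zeros at the nodes. The change tends to zero in $H^n$.

### A. Proof of Lemma 1

The end states prescribe the moments of $u$ against polynomials of degree less than $n$. The least-norm solution is the orthogonal projection of such a polynomial $a$ onto the admissible controls. For $m\ge n$ this projection is injective, since a polynomial with $n$ vanishing step averages has $n$ zeros. The Gram matrix of the moment equations is therefore invertible. It is smooth in $\tau$ and tends to the continuous-time Gram matrix as $m\to\infty$. This proves the first assertions.

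For an admissible variation at fixed $\tau$, integration by parts gives

$$
\delta e=2\int u\,\delta u=2\int a\,\delta u=\sum_{k=0}^{n-1}p_k\,\delta x^{(k)}\Big|_0^\tau .
$$

Differentiating $G$ gives a telescoping sum equal to $2a'(a-u)$.

Finally, rescale the mode to unit length. The dynamics and the running cost are multiplied by $\tau$, and the admissible controls no longer depend on $\tau$. The costate is $(p_k)$. By the envelope theorem, $\partial e/\partial\tau$ is the mean of

$$
u^2-\sum_{k=0}^{n-1}p_kx^{(k+1)}=(a-u)^2-G. \qquad\blacksquare
$$

### B. Proofs of Proposition 1 and Lemma 2

Let $x$ come from a stationary point in Proposition 1 or a minimizer in Lemma 2. Discard modes of length zero. Each interior junction is of one of the two types in (3). Stationarity in the durations gives $H=1$ on every mode, so every polynomial piece of $x$ has degree at least $n$.

*Counting zeros.* For $t\in(0,T)$, set $\kappa(t)=2$ if $x^{(2n-2)}$ jumps at $t$. Set $\kappa(t)=1$ if only $x^{(2n-1)}$ jumps, and $\kappa(t)=0$ otherwise.

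Let $\nu(t)$ be the order to which $x'$ vanishes at $t$, capped at $3$. This is well defined because $x\in C^{2n-3}$ and $2n-3\ge n\ge3$. Since $H$ has no jumps, (3) gives $\nu\ge\kappa$ everywhere. Put $Z=\sum_t\nu(t)$ and $K=\sum_t\kappa(t)$.

The function $x'$ also vanishes to order $n-1$ at both ends. By Rolle's theorem, the continuous function $x^{(n)}$ has at least $Z+n-1$ distinct zeros. It vanishes on no interval, so $x^{(n+1)}$ has at least $Z+n-2$ sign changes. Each of the next $n-3$ differentiations is applied to a continuous function and loses at most one sign change. Thus $x^{(2n-2)}$ has at least $Z+1$ sign changes.

On the other hand, $x^{(2n-2)}$ is piecewise linear. It is determined by $K+2$ nodal values, counting both one-sided values at a jump, so it has at most $K+1$ sign changes. Hence $Z\le K$, and

$$
\nu(t)=\kappa(t)\quad\text{for all }t\in(0,T).
$$

The nodal values must also alternate strictly in sign, so every piece of $x$ has degree exactly $2n-1$.

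It follows that $x'$ has no zero inside a mode. In Lemma 2, this excludes $s_j\ne t_j$, by Rolle's theorem. In both settings $x$ now increases across every mode, so $x'>0$ inside each one. A simple zero of $x'$ would be a sign change, so $\nu=\kappa\in\{0,2\}$.

*Proposition 1.* Here $\kappa\le1$, so $\kappa\equiv0$ and $x$ is a single rest-to-rest polynomial. Its value of $H$ is a positive constant times $T^{-2n}$, so $H=1$ determines $T$. Strict monotonicity then determines the passage times. Conversely, the optimal single move is monotone and passes all the waypoints in order, so it is a global minimizer.

*Lemma 2.* For $j\notin A$, one has $\kappa(t_j)\le1$, so $x'(t_j)>0$. For $j\in A$, one has $x'(t_j)=0$, so $\nu(t_j)=\kappa(t_j)=2$. This gives $x''=0$, $x'''>0$ and the nonzero jump.

It remains to bound the cost. Consider an interval of length $\tau$ and energy $e$ on which each of $x',\dots,x^{(n-1)}$ has a zero. Repeated integration gives

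$$
\int|x'|\le\tau^{n-1/2}e^{1/2}\le(\tau+e)^n. \tag{9}
$$

The same estimate holds for a vector trajectory starting from rest.

Including the ends, $x'$ has $|A|+2$ zeros, at distinct integer positions. By Rolle's theorem, (9) applies to the interval spanned by any $n-1$ consecutive zeros, so that interval costs at least $1$. It also applies to $[0,T]$. Therefore

$$
V(A,0)\ge\max\Big\{1,\Big\lfloor\frac{|A|+1}{n-2}\Big\rfloor\Big\}\ge\frac{|A|+1}{2n}. \qquad\blacksquare
$$

### C. Proof of Lemma 3

Let $y_\infty$ be the least-energy function for the limiting times. It is rest-to-rest between consecutive times $t_i$. Rescaling time and applying Correction gives $\limsup E_y\le\int(y_\infty^{(n)})^2$. By Compactness and the uniqueness of $y_\infty$, the least-energy functions $y$ converge to $y_\infty$.

Write $s=s_j$, $t=t_j$ and $h=t-s$. Call the mode between $s$ and $t$ the inner mode. Let $b$ and $c$ be the one-sided values of $y_\infty^{(n)}$ at the limiting time, on the side of $s$ and on the side of $t$ respectively.

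By the choice of $Y_j$, the function $y_\infty$ is constant on one adjacent interval. On the other, $y_\infty'$ is a nonzero polynomial of degree $2n-2$ with a zero of order $n-1$ at each end. Thus exactly one of $b,c$ is zero. The values of $H$ on the two outer modes tend to $b^2$ and $c^2$. Define $\gamma\ne0$ as the right-hand one of these limits minus the left-hand one.

The function $y$ is $C^{2n-2}$ at $s$. On the inner mode, therefore,

$$
y^{(n)}(s+hw)=Q(s+hw)+\beta w^{n-1},\qquad 0\le w\le1,
$$

where $Q$ continues the polynomial $y^{(n)}$ from the outer mode at $s$. Here $Q(s+hw)\to b$ uniformly. Since $y$ is $C^n$ at $t$, it follows that $\beta\to c-b$.

The value of $y^{(2n-1)}$ on the inner mode minus its value on the outer mode at $s$ is $(n-1)!\,\beta/h^{n-1}$. The zeros of $y-Y_j$ and the Hermite–Genocchi formula for divided differences give

$$
y'(s)=\frac{(-h)^{n-1}}{(n-2)!}\int_0^1w^{n-2}(1-w)\,y^{(n)}(s+hw)\,dw .
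$$

By (3), the value of $H$ on the inner mode minus its value on the outer mode at $s$ tends to

$$
2(n-1)(c-b)\int_0^1w^{n-2}(1-w)\big(b+(c-b)w^{n-1}\big)\,dw=\frac{2b(c-b)}n+\frac{(c-b)^2}{2n-1}.
$$

This equals $\varrho(c^2-b^2)$, with $\varrho=1/(2n-1)$ if $b=0$ and $\varrho=2/n-1/(2n-1)$ if $c=0$.

For either order of $s$ and $t$, the jump of $H$ at $s$ thus tends to the fraction $\varrho$ of the total change $\gamma$. The remainder occurs at $t$. These two jumps are the derivatives in (5). $\blacksquare$

### D. Proof of Proposition 2

Take any sequence $\eta\to0$ and any corresponding minimizers. It suffices to prove the conclusion eventually along a subsequence.

Since $V(A,\eta)\to V(A,0)$, Compactness allows $x$ and the times to be assumed convergent to a minimizer $x_\infty$ of $P(A,0)$. For $j\notin A$, Lemma 2 then gives $x'(t_j)>0$ eventually. Fix $j\in A$, write $s=s_j$ and $t=t_j$, and let $E_x$ be the least energy of $x$ as a function of the times.

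*The two times are distinct.* By Lemma 3, throughout some neighborhood of the limiting times,

$$
\frac1\gamma\Big(\frac{\partial E_y}{\partial t}-\frac{\partial E_y}{\partial s}\Big)\ge\frac1{20}\qquad\text{whenever }s\ne t .
$$

Suppose a minimizer in this neighborhood has $s=t=\bar t$. Replace the two times by $s=\bar t-h/2$ and $t=\bar t+h/2$, where $h$ is small and has sign opposite to $\gamma$. Correction shows that $E_y$ is upper semicontinuous at $h=0$. Integrating the inequality above therefore gives

$$
E_y(h)\le E_y(0)-|\gamma h|/40 .
$$

The function $x-j$ is $C^3$ and has a double zero at $\bar t$. Both coefficients of its linear interpolant at $\bar t\pm h/2$ are therefore $O(h^2)$. Subtracting this interpolant times a cutoff gives $E_x(h)\le E_x(0)+O(h^2)$. For fixed $\eta>0$ and small $h$, the total cost decreases, which is a contradiction.

*The signs of the velocities.* Pass to a subsequence on which $h=t-s$ has constant sign. The function $x^{(2n-2)}$ is continuous at $s$ and $t$ and linear between them. Its values there converge to the two one-sided values of $x_\infty^{(2n-2)}$, which differ by Lemma 2.

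Since $h\to0$, the value of $|x^{(2n-1)}|$ tends to infinity on the inner mode. It stays bounded on the outer modes. Hence

$$
[x^{(2n-1)}]_s\big/[x^{(2n-1)}]_t\to-1 .
$$

Stationarity at $r=s$ and at $r=t$ reads

$$
2(-1)^{n-1}x'(r)\,[x^{(2n-1)}]_r=-\eta^2\,\frac{\partial E_y}{\partial r}.
$$

By (5), both right-hand sides are eventually nonzero. Dividing the two equations gives

$$
\frac{x'(s)}{x'(t)}\to-\frac{\varrho}{1-\varrho}\in(-1,0). \tag{10}
$$

On the inner mode, $x^{(2n-2)}$ is bounded and $2n-2\ge4$. Taylor's formula at $s$ shows that $x'''$ converges there uniformly to the positive value given by Lemma 2. Since $\int_s^tx'=0$, the error formula for the trapezoidal rule gives

$$
x'(s)+x'(t)=\frac{h^2}{6}\,x'''(\zeta)>0
$$

for some $\zeta$ between $s$ and $t$. Together with (10), this forces $x'(s)<0<x'(t)$. $\blacksquare$

### E. Proof of Theorem 1

The argument follows the principle of Kohn and Sternberg [15] that isolated minimizers of a limit problem persist under perturbation. It is applied here to a compact set of minimizers.

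Fix $\eta$ so small that Proposition 2 holds for every $A$ and $V(\emptyset,\eta)<2K_nM^{1/n}$. The latter is possible because $V(\emptyset,0)=K_nM^{1/n}$. Let $\mathcal K_A$ be the set of minimizers of $P(A,\eta)$.

Associate passage times $T_i^*$ with each element of $\mathcal K_A$ as follows. For $j\notin A$, list $t_j$ a total of $n$ times. For $j\in A$, list $s_j$ once and $t_j$ a total of $n-1$ times. Add the two endpoints and sort the list. Define the continuous function

$$
D_A(\theta)=\min_{\mathcal K_A}\ \max\Big\{\|f_\theta-(x,\eta y)\|_{C^1},\ \max_i|T_i-T_i^*|\Big\}.
$$

By compactness and Proposition 2, there is $\delta>0$ such that every element of every $\mathcal K_A$ satisfies

$$
x'\ge2\delta\ \text{ on each }[t_j-\delta,t_j+\delta],\qquad |s_j-t_j|>4\delta\ \text{ for }j\in A .
$$

Set $\Omega_A=\{D_A<\delta\}$. On its closure, the speed and the total time are bounded, so the closure is compact in $(0,\infty)^N$. The passage through cluster $j$ takes more than $2\delta$ if $j\in A$ and less than $2\delta$ otherwise. The sets $\Omega_A$ are therefore disjoint.

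Say that a sequence of timings with $\varepsilon\to0$ *has pattern $A$* if two conditions hold.

- For $j\notin A$, all $n$ passage times of cluster $j$ merge.
- For $j\in A$, the first or last $n-1$ of them merge, and the remaining one stays a positive distance away.

If such a sequence has bounded cost, every subsequential limit of $f_\theta$ has the form $(x,\eta y)$ with $(x,y)$ admissible for $P(A,\eta)$. Lower semicontinuity gives

$$
\text{pattern }A\ \text{ and }\ \limsup F\le V(A,\eta)\quad\Longrightarrow\quad D_A\to0\ \text{ and }\ F\to V(A,\eta). \tag{11}
$$

*A point of low cost in $\Omega_A$.* Take an element of $\mathcal K_A$. Since $x'$ is nonzero at $s_j$ and $t_j$, the function $x$ crosses each level $j+i\varepsilon$ within $O(\varepsilon)$ of these times.

If $s_j<t_j$, assign the first waypoint of cluster $j$ to its crossing near $s_j$. If $t_j<s_j$, assign the last waypoint there instead. Assign all other waypoints to their crossings near $t_j$. The resulting times are increasing because $x'(t_j)>0$.

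Correction changes $y$ by $o(1)$ in $H^n$ so that it equals $Y_j$ at these times. This timing satisfies the hypotheses of (11). It therefore lies in $\Omega_A$ for small $\varepsilon$, and

$$
\limsup_{\varepsilon\to0}\ \min_{\overline{\Omega_A}}F\le V(A,\eta).
$$

*The boundary.* Suppose $D_A(\theta)\le\delta$. The passage times associated with $t_j$ lie in an interval where the horizontal velocity of $f_\theta$ is at least $\delta$. They therefore differ by at most $n\varepsilon/\delta$. The time associated with $s_j$ is more than $2\delta$ away from them.

Thus every sequence of minimizers of $F$ over $\overline{\Omega_A}$ has pattern $A$ after passing to a subsequence, and (11) gives $D_A\to0$. Since $D_A=\delta$ on the boundary, no minimizer lies there when $\varepsilon$ is small. Hence $\Omega_A$ is a trap, and its level tends to $V(A,\eta)\ge V(A,0)$.

Lemma 2 now gives the first inequality in (6), and the trap $\Omega_\emptyset$ gives the second. At least half of the sets $A$ satisfy $|A|+1\ge M/2$. For these sets, the level divided by $F^*$ exceeds $M^{1-1/n}/(16nK_n)$. Since $N\le nM$, this proves (7).

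Finally, adding zero coordinates does not change $F$, and $F$ is jointly continuous in the timing and the waypoints. The finitely many traps and the strict inequalities (6) therefore persist under small perturbations of the waypoints in $\mathbb R^d$. $\blacksquare$

### F. Proofs of Proposition 3 and Theorem 2

*Proposition 3.* The minimum of $P_m(A)$ is at least $V(A,0)$. Applying Lemma 1 to the junction states of a minimizer of $P(A,0)$ shows that it tends to $V(A,0)$. As $m\to\infty$, minimizers of $P_m(A)$ therefore accumulate only at minimizers of $P(A,0)$.

Lemma 2 has two consequences for large $m$. First, $x'(t_j)>0$ for $j\notin A$. Second, the polynomial $a$ is nonconstant on each mode joining consecutive integers. Otherwise the limiting control would be constant there, whereas it has degree $n-1$.

Consider such a mode and normalize its time variable to $w\in[0,1]$. By stationarity in its duration and (2), the mean of $G-(a-u)^2$ is $1$. Integrating $wG'$ by parts gives

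$$
G(1)-1=\int_0^1(a-u)^2+\int_0^1 2w\,a'\,(a-u)=:R_m(a).
$$

For polynomials $a$ and $b$, with $u$ the step averages of $a$, Taylor expansion on each step gives

$$
m^2\int_0^1 b\,(a-u)\to\frac1{12}\int_0^1a'b' .
$$

Since $\int(a-u)^2=\int a(a-u)$, the choices $b=a$ and $b=2wa'$ yield

$$
m^2R_m(a)\to\frac1{12}\Big(2\int_0^1(a')^2+a'(1)^2\Big).
$$

These are quadratic forms on the finite-dimensional space of polynomials of degree less than $n$, modulo constants. The limit is positive definite, so $R_m$ is positive definite for large $m$. Thus $G>1$ at the right end of the mode. By time reversal, $G>1$ at its left end too.

Suppose now that $s_j=t_j$ for some $j\in A$, so that $x'(t_j)=0$. The junction value $x^{(n-1)}(t_j)$ is free because $n\ge3$. Stationarity in this value makes $a$ continuous at $t_j$, with value $a_0$, say.

Put $\xi_k=x^{(k)}(t_j)$ for $1\le k<n$ and $\xi_n=a_0$. Insert a mode of duration $h$ carrying the polynomial

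$$
c_0+c_1w+\sum_{k=2}^n\frac{\xi_kw^k}{k!},\qquad |w|\le h/2 .
$$

Choose $c_0$ and $c_1$ so that both end values equal $j$. Then $c_1=O(h^2)$. The control on this mode is constant, hence admissible. For $1\le k<n$, its end derivatives are $\xi_k\pm\frac h2\xi_{k+1}+O(h^2)$.

Reconnect the two neighboring modes to these end states, keeping their durations and their far end states fixed. Since $\xi_1=0$, the one-sided values at $t_j$ satisfy

$$
\sum_{k=1}^{n-1}p_k^\pm\,\xi_{k+1}=a_0^2+G^\pm .
$$

By Lemma 1, the cost changes by

$$
h(1+a_0^2)-\frac h2\big(2a_0^2+G^-+G^+\big)+O(h^2)=h\Big(1-\frac{G^-+G^+}2\Big)+O(h^2).
$$

This is negative for small $h>0$, which contradicts minimality.

*Theorem 2.* Fix $m$ so large that Proposition 3 holds for all $A$ and the minimum of $P_m(\emptyset)$ is less than $2K_nM^{1/n}$. Let $\mathcal K_A$ now be the set of minimizers of $P_m(A)$. Associate the passage times $(s_j,t_j)$ with pair $j$ if $j\in A$, and $(t_j,t_j)$ otherwise.

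Define $D_A$ and $\Omega_A$ as in Appendix E, using the scalar $m$-step trajectories. Choose $\delta$ so that $t_j-s_j>4\delta$ for $j\in A$, and $x'\ge2\delta$ on $[t_j-\delta,t_j+\delta]$ for $j\notin A$.

Pattern $A$ now means that the two times of pair $j$ merge for $j\notin A$ and stay apart for $j\in A$. Limits of bounded-cost sequences with this pattern are admissible for $P_m(A)$. Thus (11) holds for $F_m$, with the minimum of $P_m(A)$ in place of $V(A,\eta)$.

To construct a point of low cost, take an element of $\mathcal K_A$. At each $j\notin A$, insert a mode with zero control that lasts until the position reaches $j+\varepsilon$. Because $x'(t_j)>0$, this takes time $O(\varepsilon)$ and changes the state by $O(\varepsilon)$. At each $j\in A$, move the position prescribed at $t_j$ to $j+\varepsilon$. Keep the durations of the original modes. Their end states change by $O(\varepsilon)$, so by Lemma 1 their costs converge to the original ones.

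The boundary argument and the count in Appendix E now apply without change. The levels tend to the minima of $P_m(A)$, which are at least $V(A,0)$. $\blacksquare$

### G. Proof of Proposition 4

(a) Let $\ell$ be the level of $\Omega$. For $\sigma>0$, put

$$
S_\sigma=\{(U,\theta):\ \theta\in\overline\Omega,\ \mathcal J(U;\theta)\le\ell+\sigma\}.
$$

These sets are compact and have nonempty interior. As $\sigma\downarrow0$, they decrease to a compact set on which $\nabla\mathcal J=0$ and $\theta\notin\partial\Omega$. For small $\sigma$, therefore,

$$
C\,|\nabla\mathcal J|<\operatorname{dist}(\theta,\partial\Omega)\quad\text{throughout }S_\sigma .
$$

A step from $S_\sigma$ keeps $\theta$ in $\Omega$ and does not increase the cost. It therefore remains in $S_\sigma$.

(b) Optimality in $U$ is immediate. With $U$ fixed, $\mathcal J$ is a sum of mode costs, each depending on one duration. Each tends to infinity as its duration tends to $0$ or $\infty$. Let $\tilde\theta$ minimize all of them, and let $\varepsilon\to0$.

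By Appendix E, a subsequence of $f_\theta$ converges to an element of $\mathcal K_A$, and $F(\theta)\to V(A,\eta)$. By lower semicontinuity on the surviving modes, the cost of each vanishing mode tends to zero. Its new duration is at most that cost, so it also tends to zero.

For $j\in A$, the horizontal velocities at the ends of the inner mode converge to nonzero values of opposite signs. Since the energy is bounded, the new duration of that mode stays bounded below.

Thus $\tilde\theta$ has pattern $A$, and $F(\tilde\theta)\le\mathcal J(U;\tilde\theta)\le F(\theta)$. By (11), $\tilde\theta\in\Omega_A$ for small $\varepsilon$. Consequently,

$$
\mathcal J(U;\tilde\theta)\ge F(\tilde\theta)\ge F(\theta)=\mathcal J(U;\theta),
$$

so $\theta$ already minimizes $\mathcal J(U;\cdot)$. $\blacksquare$
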